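# The Minimax Rate of Bandit Learning in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizer of a strongly convex function can be located from $n$ noisy values with squared error about $n^{-1/2}$, whether or not the function is smooth. We show that the equilibrium of a strongly monotone game cannot. With Lipschitz costs the minimax rate is $n^{-1/3}$, already for two players with scalar actions. With smooth costs it is $n^{-1/2}$, multiplied by the square root of the condition number. We determine the rate over the whole Hölder scale between these cases. The relevant dimension is the number of coordinates that the largest player does not control. Our starting point is the biased noisy gradient oracle of Hu et al. (2016). In optimization, its bias-variance tradeoff limits one family of methods. In games, we show that it limits all of them.

## 1 Introduction

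Consider $N\ge2$ players, where player $i$ picks $x_i\in\mathcal K_i\subset\mathbb R^{d_i}$ and pays $\ell_i(x)$. If the pseudo-gradient $F=(\nabla_{x_i}\ell_i)_{i\le N}$ is $\mu$-strongly monotone, the game has a unique Nash equilibrium (Rosen, 1965), which solves the following problem:
$$\text{Find }x^*\in\mathcal K=\textstyle\prod_i\mathcal K_i\ \text{ such that }\ \langle F(x^*),x-x^*\rangle\ge0\ \text{ for all }x\in\mathcal K.\tag{1}$$
Under *bandit feedback*, the players observe only noisy values of their costs. After $n$ rounds they should produce a point at small squared distance from $x^*$.

For Lipschitz $F$, Bravo et al. (2018) obtained the rate $O(n^{-1/3})$. Drusvyatskiy et al. (2021) and Ba et al. (2021) improved it to $\tilde O(d/\sqrt n)$, where $d=\sum_id_i$. This matches the one-player lower bound of Shamir (2013).

Ba et al. raised the possibility that games, having no potential function, are intrinsically harder than optimization. Their upper bound excludes this for smooth games with a fixed condition number. For one player, however, neither restriction is needed: the error is at most $\mathrm{poly}(d,\log n)/(\mu\sqrt n)$ for every bounded, $\mu$-strongly convex cost (Bubeck et al., 2017). To our knowledge, it has remained open whether games admit such a guarantee, and what their minimax rate is if they do not.

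We answer both questions. Suppose that $F$ is Hölder continuous with exponent $p-1\in[0,1]$ and constant $L$, and put $k=d-\max_id_i$. The minimax error is then of order
$$\Big(\frac L\mu\Big)^{\frac2{p+2}}\Big(\frac{k^2}{\mu^2n}\Big)^{\frac p{p+2}},$$
up to an additive term of the one-player form $\mathrm{poly}(d,\log n)/(\mu\sqrt n)$. If no player controls more than half of the coordinates, the additive term is absent and uncoupled gradient play attains the rate. The lower bound holds even if the players share all observations and coordinate all actions.

The idea comes from Hu et al. (2016). They model a gradient estimator as an oracle with bias $\delta^p$ and variance $\delta^{-q}$, where the algorithm chooses $\delta$. For their lower bounds, the oracle uses its bias to hide the difference between two problems from all coarse probes, while fine probes are too noisy to reveal it. Separable copies then supply the dependence on the dimension. An optimizer with access to function values can escape this obstruction. We show that a second player makes it possible to build the obstruction into the costs themselves.

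Section 2 defines the model and Section 3 states the bounds. Section 4 gives the gradient estimator and the comparison with optimization, and Section 5 discusses related work. The proofs are in Sections 6–8, and Section 9 concludes.

## 2 Problem Setup

*Notation.* The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the unit ball of $\mathbb R^d$, and $\|x\|_H^2=x^\top Hx$. The constants $C$, $C_0$ and those hidden in $O(\cdot)$ in the proofs are universal. Player 1 has the largest dimension, so $k=d-d_1\ge1$.

The sets $\mathcal K_i$ are convex bodies with $\mathcal K\subset\mathbb B$. As in Hu et al. (2016), costs may be evaluated in a vicinity of $\mathcal K$. We take this vicinity to be $\mathcal D=2\mathbb B$ (see Remark 1).

**Definition 1 (Game class).** Let $p\in[1,2]$ and $0<\mu\le L\le1$. The class $\mathcal G_{p,L,\mu}$ consists of the games with continuous costs $\ell_i:\mathcal D\to[-1,1]$ whose pseudo-gradient exists, is continuous, and satisfies
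$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|^{p-1}$$
for all distinct $x,y\in\mathcal D$.

The case $p=2$ is the usual smooth class. The case $p=1$ only bounds the oscillation of $F$, and so covers differentiable Lipschitz costs with no bound on their curvature.

In round $t$, a *strategy* chooses $X_t\in\mathcal D$ and observes $Y_{t,i}=\ell_i(X_t)+\xi_{t,i}$ for every $i$. Given the past and the randomization of the strategy, each $\xi_{t,i}$ has mean zero and variance at most one. After $n$ rounds the strategy returns $\hat X_n\in\mathcal K$. It is *uncoupled* if each player uses only its own actions and observations, together with $d,p,L,\mu$. The *minimax error* is
$$\Delta_n^*=\inf_{\text{strategies}}\ \sup_{\mathcal G_{p,L,\mu},\ \text{noise}}\ \mathbb E\|\hat X_n-x^*\|^2 .$$

The oracles of Hu et al. measure bias either by the norm of the gradient error or through a surrogate objective. The first measure is too coarse here, since for $p=1$ it does not vanish with $\delta$. The second needs an objective function. We use the following variant.

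**Definition 2 ($(c_1,c_2)$ monotone oracle).** Given $x\in\mathcal K$ and $0<\delta\le1$, the oracle returns a random vector $G$ such that $\mathbb E\|G\|^2\le c_2(\delta)$ and
$$\langle\mathbb EG,x-z\rangle\ge\langle F(z),x-z\rangle+\mu\|x-z\|^2-c_1(\delta)\qquad\text{for all }z\in\mathcal D.\tag{2}$$
Expectations are conditional on the past.

Proposition 1 below shows that one round of uncoupled play implements an $(L\delta^p,\,20d^2/\delta^2)$ monotone oracle. Balancing these two terms in dimension $m$ leads to
$$\delta_n(m)=\Big(\frac{m^2}{\mu Ln}\Big)^{\frac1{p+2}},\qquad\psi_n(m)=\frac{L\,\delta_n(m)^p}{\mu}=\frac{m^2}{\mu^2n\,\delta_n(m)^2}.$$
The rate displayed in the introduction is $\psi_n(k)$. Note that $\psi_n(m)$ is proportional to $m^{2p/(p+2)}$, and that this exponent is at most one.

## 3 Main Results

Both upper bounds use the following method.

> **Algorithm 1: Preconditioned gradient play.**
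> **Input:** a compact convex set $\mathcal C$, a matrix $H\succ0$, and $x_1\in\mathcal C$.
> **For** $t=1,\dots,n$: obtain an estimate $G_t$ at $x_t$, and set
> $$x_{t+1}=\arg\min_{x\in\mathcal C}\ \langle G_t,x\rangle+\tfrac{t+1}2\|x-x_t\|_H^2 .$$
> **Return** $x_{n+1}$.

**Theorem 1 (Uncoupled upper bound).** Run Algorithm 1 with $\mathcal C=\mathcal K$, $H=\mu I$, and the oracle of Proposition 1 with tolerance $\min\{1,\delta_t(d)\}$ in round $t$. This strategy is uncoupled. For every game in $\mathcal G_{p,L,\mu}$ and every $n$,
$$\mathbb E\|x_{n+1}-x^*\|^2\le22\,\psi_n(d).$$

Players who coordinate can remove the largest player's dimension from the leading term.

**Theorem 2 (Coordinated upper bound).** For every $n\ge2$,
$$\Delta_n^*\le C\,\psi_n(k)+C\,\frac{d^{10}\log^2n}{\mu\sqrt n}.$$

We have not optimized the power of $d$. The next result shows that the first term cannot be improved.

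**Theorem 3 (Lower bound).** Suppose that $L\ge16\mu$ and $R\,\mathbb B\subset\mathcal K$. Then for every $n\ge1$,
$$\Delta_n^*\ge\tfrac1{600}\min\{R^2,\psi_n(k)\}.$$
The bound holds with independent standard Gaussian noise.

**Corollary 1 (Minimax rate).** Under the assumptions of Theorem 3, let $\psi_n(k)\le R^2$. Then $\Delta_n^*=\Theta(\psi_n(k))$, with universal constants, in each of the following cases:

1. no player controls more than half of the coordinates;
2. $p<2$ and $n$ is sufficiently large, for arbitrary $d_1,\dots,d_N$;
3. $p=2$, $n\ge2$ and $L/\mu\ge d^{20}\log^4n$, for arbitrary $d_1,\dots,d_N$.

Indeed, in the first case $\psi_n(d)\le2\psi_n(k)$, so Theorem 1 applies. In the other two cases the first term of Theorem 2 dominates. Table 1 shows the two ends of the scale.

| | One player, or a potential game | General games |
|---|---|---|
| Lipschitz costs ($p=1$) | $\tilde O\big(\mathrm{poly}(d)/(\mu\sqrt n)\big)$ | $\Theta\big((k^2L^2/(\mu^4n))^{1/3}\big)$ |
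| Smooth costs ($p=2$) | $\tilde O\big(\mathrm{poly}(d)/(\mu\sqrt n)\big)$ | $\Theta\big(\sqrt{L/\mu}\cdot k/(\mu\sqrt n)\big)$ |

*Table 1: Squared distance to the equilibrium. The middle column follows from known results (Proposition 2). The right column is Corollary 1.*

**Remark 1 (Feasible play).** Theorem 3 also applies to strategies that must play inside $\mathcal K$. The strategies of Theorems 1 and 2 leave $\mathcal K$ by a distance that tends to zero. For $p=1$ this can be avoided: if $R\,\mathbb B\subset\mathcal K$ and $n$ is large enough, uncoupled play inside $\mathcal K$ attains error $O(R^{-2/3}\psi_n(d))$. The proof is in Section 6.1.

**Remark 2 (Scaling).** Suppose that the costs, the noise standard deviations and $L$ are bounded by $\sigma$ instead of one. Dividing the costs by $\sigma$ shows that the rate is $\psi_{n/\sigma^2}(k)$.

## 4 Applications to Payoff-Based Learning

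### 4.1 Estimating the Pseudo-Gradient

Let $A_i$ be a matrix with $d_i$ rows and full row rank, and put $\Sigma_i=A_iA_i^\top$. Let $U_i$ have one coordinate for each column of $A_i$. All these coordinates are independent, with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $S(u)=\pi\tan(\pi u/2)$, applied coordinatewise. Player $i$ plays $X_i$, observes $Y_i$ and forms $G_i$, where
$$X_i=x_i+A_iU_i,\qquad G_i=Y_i\,\Sigma_i^{-1}A_i\,S(U_i).\tag{3}$$

**Proposition 1.** If $X\in\mathcal D$ almost surely, then
$$\mathbb EG=\mathbb EF(X)\qquad\text{and}\qquad\mathbb E[G_iG_i^\top]\preceq20\,\Sigma_i^{-1}.$$
With $A_i=(\delta/\sqrt d)I$, the estimator (3) is an $(L\delta^p,\,20d^2/\delta^2)$ monotone oracle.

It matters that every component of $F$ is averaged over the same distribution. The usual spherical estimator averages a player's own action over a ball and the other actions over spheres, and our proof of (2) does not apply to it.

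### 4.2 Games versus Optimization

For comparison, we record a consequence of known results on bandit convex optimization.

**Proposition 2.** Consider the games in $\mathcal G_{p,L,\mu}$ for which $F=\nabla\Phi$ for some $\Phi$, with independent standard Gaussian noise. Their minimax error is at most $\mathrm{poly}(d,\log n)/(\mu\sqrt n)$.

*Proof.* Fix $x^0\in\mathcal K$, and move from $x^0$ to $x$ one player at a time. Each change in $\Phi$ equals the change in the moving player's cost. Thus $2N$ rounds produce $\Phi(x)-\Phi(x^0)+\xi$, where $\xi\sim\mathsf N(0,2N)$ and $|\Phi(x)-\Phi(x^0)|\le2N$.

With probability at least $1-1/n$, all these noise terms are $O(\sqrt{N\log n})$. The functions $\Phi-\Phi(x^0)+\xi$ can then be rescaled to convex losses with values in $[0,1]$. For $m$ such losses, the algorithm of Bubeck et al. (2017) has regret $O(d^{9.5}\sqrt m\log^{7.5}m)$ with probability at least $1-1/m$. Take $m=\lfloor n/(2N)\rfloor$, return the average point, and use $\Phi(x)-\Phi(x^*)\ge\frac\mu2\|x-x^*\|^2$. ∎

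Hence general games are harder than potential games by a power of $n$ for every $p<2$. For $p=2$ they are harder by the factor $\sqrt{L/\mu}$, up to $\mathrm{poly}(d,\log n)$.

The hard games are of a familiar kind. With two scalar players their costs are $\ell_i(x)=\mu x_i^2+g_i(x_1+x_2)$ with $g_i$ convex, as in the private provision of a public good. Reversing the sign of $x_2$ makes them symmetric games. Their costs lie within $n^{-1/2}$ of those of a potential game.

## 5 Related Work

The closest upper bounds are those of Bravo et al. (2018), Drusvyatskiy et al. (2021) and Ba et al. (2021), together with the later $n^{-1/2}$ rates of Tatarenko and Kamgarpour (2023) and Dong et al. (2024). These papers treat smooth games, and the benchmark for optimality in this line is the one-player bound of Shamir (2013). Beznosikov et al. (2021) give upper bounds for one-point methods in smooth and nonsmooth saddle-point problems. Fiegel et al. (2026) prove lower bounds for last-iterate convergence of uncoupled algorithms in zero-sum games. Theorem 3 restricts neither the communication nor the output. For one player and smoothness above our range, see Polyak and Tsybakov (1990) and Zhang et al. (2026).

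Several of our tools are borrowed. The estimator (3) is of the smoothed-functional type of Katkovnik and Kulchitsky (1972), and Tatarenko and Kamgarpour (2020) use a common Gaussian smoothing in games. Given (2), the proof of Theorem 1 is the standard analysis of stochastic gradient descent. Its exponents are those obtained for strongly convex optimization by Agarwal et al. (2010) and Hu et al. (2016).

Theorem 2 uses shallow-cut rounding (Grötschel et al., 1988), ellipsoidal exploration (Abernethy et al., 2008), and a comparator moved toward an interior point (Flaxman et al., 2005). Agarwal et al. (2013) use an ellipsoid method for noisy convex optimization. Perturbing a cost by a small bump and applying Assouad's argument are also standard.

The new ingredients are the two-player construction of Section 7.1 and the exploration scheme of Section 6.2. The latter pays the bias of smoothing in only $2k$ directions.

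## 6 Proof of the Upper Bounds

**Lemma 1.** Let $z\in\mathcal C$. Suppose that, conditionally on the past,
$$\langle\mathbb EG_t,x_t-z\rangle\ge\|x_t-z\|_H^2-b_t,\qquad\mathbb E\|G_t\|_{H^{-1}}^2\le v_t,$$
where $b_t,v_t$ are deterministic. Then Algorithm 1 satisfies
$$\mathbb E\|x_{n+1}-z\|_H^2\le\frac1{n(n+1)}\sum_{t=1}^n(2tb_t+v_t).$$
For constant $b_t=b$ and $v_t=v$, the bound is $b+v/(n+1)$.

*Proof.* The point $x_{t+1}$ is the projection of $x_t-H^{-1}G_t/(t+1)$ onto $\mathcal C$ in the norm $\|\cdot\|_H$. Hence $e_t=\mathbb E\|x_t-z\|_H^2$ satisfies
$$e_{t+1}\le\frac{t-1}{t+1}e_t+\frac{2b_t}{t+1}+\frac{v_t}{(t+1)^2}.$$
Multiply by $t(t+1)$ and sum over $t$. ∎

### 6.1 Uncoupled play

*Proof of Theorem 1.* Since $\mathcal K$ is a product and $H=\mu I$, the update splits over the players. If $\delta_n(d)>1$, then $\psi_n(d)>1$, and the claim holds because the error is at most $4$.

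Otherwise, write $\delta_t=\min\{1,\delta_t(d)\}$. By (1) and (2), Lemma 1 applies with $z=x^*$, $b_t=L\delta_t^p$ and $v_t=20d^2/(\mu\delta_t^2)$. The inequality $\delta_t\le\delta_t(d)$ gives $tb_t\le d^2/(\mu\delta_t^2)$. As $\delta_t$ is nonincreasing,
$$2tb_t+v_t\le\frac{22d^2}{\mu\delta_n^2}=22n\mu\,\psi_n(d),$$
and the theorem follows. ∎

*Proof of the claim in Remark 1.* Let $p=1$, fix $\delta\le R$, and put $a=\delta/R$. Take $\mathcal C=(1-a)\mathcal K$, so that all plays lie in $\mathcal K$, and let $z=(1-a)x^*$. For $x\in\mathcal C$, (1) gives $\langle F(x^*),x-z\rangle\ge0$. Using (2) at $x^*$ and $\|\mathbb EG-F(x^*)\|\le L$, we get
$$\langle\mathbb EG,x-z\rangle\ge\mu\|x-x^*\|^2-L\delta-La\ge\tfrac\mu2\|x-z\|^2-3La.$$
Apply Lemma 1 with $H=\frac\mu2I$ and $\delta^3=Rd^2/(\mu Ln)$, and note that $\|z-x^*\|^2\le La/\mu$. ∎

### 6.2 Coordinated play

We now prove Theorem 2. The first half of the rounds is spent finding an ellipsoid that contains $x^*$ and near whose center $F$ is small, in a suitable sense. Player 1 can then explore along a section of this ellipsoid at little cost in bias. A Schur complement shows that it needs at most $k$ further directions.

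Put $\delta=\delta_n(k)$ and
$$\varepsilon=\mu\psi_n(k)=L\delta^p=\frac{k^2}{\mu n\delta^2}.$$
If $\delta>1/2$, then $\psi_n(k)\ge1/4$ and the theorem is trivial. If $\varepsilon<C_0d^9\log^2n/\sqrt n$, it follows from Theorem 1 and $\psi_n(d)\le d\,\psi_n(k)$. We therefore assume, for a large constant $C_0$, that
$$\delta\le\tfrac12,\qquad\varepsilon\ge C_0\,d^9\log^2n/\sqrt n.\tag{4}$$
Since $\varepsilon\le1$, this implies $\sqrt n\ge C_0d^9\log^2n$. Define
$$J=1+\lceil12d^2\log(6d^2n)\rceil,\qquad B=\lceil8\log(2d^2Jn)\rceil,\qquad\Gamma=1+320d^3JB.$$
Then $\Gamma=O(d^5\log^2n)$ and $n\ge640\,dJB$.

**Estimates at test points.** At a point $q\in\mathcal K$, query the oracle of Proposition 1 with tolerance $\delta$, in $B$ blocks of $\lfloor n/(4dJB)\rfloor$ rounds. Let $g_q$ be the coordinatewise median of the block means. We will form at most $2dJ$ such estimates, which takes at most $n/2$ rounds.

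Each coordinate of $G$ has variance at most $20d/\delta^2$. By Chebyshev's inequality, a block mean errs by more than twice the resulting bound on its standard deviation with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, the median does so with probability at most $e^{-B/8}$. Thus, with probability at least $1-1/n$, all estimates satisfy
$$\|g_q-\mathbb EG\|^2\le\frac{640d^3JB}{n\delta^2}.$$
We work on this event. Its complement adds at most $4/n$ to the error, provided the strategy returns some point of $\mathcal K$.

On this event $\|g_q\|\le6d/\delta$. Combining (2) with $uv\le\frac\mu2u^2+\frac1{2\mu}v^2$ also gives
$$\langle g_q,q-z\rangle\ge\langle F(z),q-z\rangle+\tfrac\mu2\|q-z\|^2-\Gamma\varepsilon\qquad\text{for all }z\in\mathcal D.\tag{5}$$

**Finding the ellipsoid.** We use two standard facts (Grötschel et al., 1988, Chapter 3).

- The smallest ellipsoid containing $\mathcal K$ has volume at most $d^d\,\mathrm{vol}(\mathcal K)$.
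- Let $d\ge2$, let $W=\bar x+T\mathbb B$ be an ellipsoid, and let $a\ne0$. The part of $W$ on which
$$\langle a,z-\bar x\rangle\le\|T^\top a\|/(2d)\tag{6}$$
lies in an explicit ellipsoid of volume at most $e^{-1/(12d)}\,\mathrm{vol}(W)$.

For the second fact, the exact volume ratio is $\frac{d+1/2}{d+1}\big(\frac{d^2-1/4}{d^2-1}\big)^{(d-1)/2}\le e^{-1/(8(d+1))}$. We call the passage to the smaller ellipsoid a *cut* with $a$.

Start from the smallest ellipsoid containing $\mathcal K$. The *test points* of $W=\bar x+T\mathbb B$ are the $2d$ points $\bar x\pm Te_j/(4d)$, where $e_j$ are the standard basis vectors. Repeat the following at most $J$ times.

1. If a test point $q$ lies outside $\mathcal K$, choose $a\ne0$ with $\langle a,z-q\rangle\le0$ on $\mathcal K$, and cut with $a$.
2. Otherwise, estimate $g_q$ at every test point. If $\|T^\top g_q\|>8d\Gamma\varepsilon$ for some $q$, cut with $g_q$.
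3. If neither step makes a cut, stop.

No cut removes a point of $\mathcal K_0=x^*+(\mathcal K-x^*)/(6dn)$. To see this, note that $\langle a,q-\bar x\rangle\le\|T^\top a\|/(4d)$ for every $a$ and every test point $q$. This gives (6) on all of $\mathcal K$ in step 1. In step 2, (1) and (5) give $\langle g_q,x^*-q\rangle\le\Gamma\varepsilon$. Hence, for $z\in\mathcal K_0$,
$$\langle g_q,z-q\rangle\le\Gamma\varepsilon+\frac2{n\delta}\le2\Gamma\varepsilon\le\frac{\|T^\top g_q\|}{4d},$$
and (6) again follows.

The initial volume is at most $(6d^2n)^d\,\mathrm{vol}(\mathcal K_0)$, so the procedure stops within $J$ iterations. Its final ellipsoid satisfies
$$x^*\in W,\qquad q\in\mathcal K\ \text{ and }\ \|T^\top g_q\|\le8d\Gamma\varepsilon\ \text{ for every test point }q.\tag{7}$$
In particular, $\bar x\in\mathcal K$. From now on we condition on this first phase.

**The second phase.** Let $M=(TT^\top)^{-1}$, so that $W=\{z:\|z-\bar x\|_M\le1\}$. For the remaining rounds, run Algorithm 1 with
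$$\mathcal C=\mathcal K\cap W,\qquad H=\tfrac\mu2I+\varepsilon M.$$
The subscript $11$ will denote the diagonal block of player 1. By the block inversion formula,
$$(H^{-1})_{11}=(H_{11})^{-1}+\Xi,\qquad\Xi\succeq0,\qquad\operatorname{rank}\Xi\le k.$$
Let the columns of $V$ be an orthonormal basis of the range of $\Xi$. Since $\Xi\preceq(H^{-1})_{11}\preceq\frac2\mu I$, we have
$$(H^{-1})_{11}\preceq\tfrac1\varepsilon(M_{11})^{-1}+\tfrac2\mu VV^\top.\tag{8}$$

Put $\alpha=1/(17d\Gamma)$ and $\rho=\delta/\sqrt{2k}$. We use the estimator (3) with
$$A_1=\Big[\ \frac\alpha{4d^2}(M_{11})^{-1/2}\ \ \Big|\ \ \rho V\ \Big],\qquad A_i=\rho I\quad(i\ge2).$$
The play at $x\in\mathcal C$ is $X=x+Z'+Z''$. Here $Z'$ comes from the first block of $A_1$, and $Z''$ comes from all other columns, of which there are at most $2k$. These two vectors are independent and centered, and
$$\|Z'\|_M\le\frac{\alpha}{4d^{3/2}},\qquad\|Z''\|\le\delta.$$

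The convex hull of the test points contains $\bar x+T\mathbb B/(4d^{3/2})$. Therefore
$$Q:=\bar x+Z'/\alpha=\sum_q\lambda_q\,q,$$
with convex weights $\lambda_q$ that depend only on $Z'$. In particular, $Q\in\mathcal K$, so $\|Z'\|\le2\alpha\le1/2$ and $X\in\mathcal D$.

**Bias.** Take the comparator $z=(1-\alpha)x^*+\alpha\bar x\in\mathcal C$. Then
$$x-z=(1-\alpha)(X-x^*)+\alpha(X-Q)-Z''.$$
We pair $F(X)$ with each of the three terms.

First, strong monotonicity, $\mathbb EX=x$ and (1) give
$$\mathbb E\langle F(X),X-x^*\rangle\ge\mu\|x-x^*\|^2.$$

Second, (5) at the point $X$ gives
$$\langle F(X),X-q\rangle\ge\tfrac\mu2\|X-q\|^2-\langle g_q,q-x-Z'\rangle+\langle g_q,Z''\rangle-\Gamma\varepsilon.$$
Since $\|q-x-Z'\|_M\le2$, the first inner product on the right is at most $16d\Gamma\varepsilon$ by (7). Multiply by $\lambda_q$, sum over $q$, and take expectations. The terms with $Z''$ vanish by independence. Jensen's inequality and $\mathbb EQ=\bar x$ then yield
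$$\mathbb E\langle F(X),X-Q\rangle\ge\tfrac\mu2\|x-\bar x\|^2-\varepsilon/\alpha.$$

Third, again by independence,
$$\mathbb E\langle F(X),Z''\rangle=\mathbb E\langle F(X)-F(x+Z'),Z''\rangle\le L\delta^p=\varepsilon.$$

We add the three bounds and use $\mathbb EG=\mathbb EF(X)$, convexity of the squared norm, and $\|x-z\|_M\le2$. This gives
$$\langle\mathbb EG,x-z\rangle\ge\tfrac\mu2\|x-z\|^2-2\varepsilon\ge\|x-z\|_H^2-6\varepsilon.\tag{9}$$

**Variance.** We have $\Sigma_1=\frac{\alpha^2}{16d^4}(M_{11})^{-1}+\rho^2VV^\top$. Whenever $0\preceq P\preceq\Sigma_1$, it holds that $\operatorname{tr}(\Sigma_1^{-1}P)\le\operatorname{rank}P$. Applying this to the two summands and using (8), we get
$$\operatorname{tr}\big((H^{-1})_{11}\Sigma_1^{-1}\big)\le\frac{16d^5}{\alpha^2\varepsilon}+\frac{2k}{\mu\rho^2}.$$
Also, $\|G\|_{H^{-1}}^2\le2G_1^\top(H^{-1})_{11}G_1+\frac4\mu\sum_{i\ge2}\|G_i\|^2$. Proposition 1 therefore gives
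$$\mathbb E\|G\|_{H^{-1}}^2\le\frac{640d^5}{\alpha^2\varepsilon}+\frac{160k}{\mu\rho^2}=\frac{640d^5}{\alpha^2\varepsilon}+320n\varepsilon\le960\,n\varepsilon.\tag{10}$$
The last step uses $d^5/\alpha^2=O(d^{17}\log^4n)$ and (4).

**Completing the proof.** At least $n/2$ rounds remain for the second phase. By Lemma 1, (9) and (10), its output satisfies
$$\tfrac\mu2\,\mathbb E\|\hat X_n-z\|^2\le1926\,\varepsilon.$$
Finally, (1), (5) and (7) give $\frac\mu2\|q-x^*\|^2\le17d\Gamma\varepsilon=\varepsilon/\alpha$ at every test point. The same bound holds at their average $\bar x$. Hence $\|z-x^*\|^2\le2\alpha\varepsilon/\mu$, and so $\mathbb E\|\hat X_n-x^*\|^2\le C\varepsilon/\mu=C\psi_n(k)$. This proves Theorem 2. ∎

## 7 Proof of the Lower Bound

We first build a game on two coordinates owned by different players. We then add separable copies of it, following the plan of Hu et al. (2016).

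### 7.1 Two coordinates

Fix a width $w>0$ and a curvature $\Lambda\ge2\mu$, and put $\eta=\sqrt{2\mu\Lambda}\le\Lambda$. Let $\chi(s)$ be the projection of $s$ onto $[-w,w]$. Define
$$g(s)=\Lambda\int_0^s\chi(u)\,du,\qquad h(s)=\eta w^2\varphi(s/w),\qquad\varphi(t)=\tfrac14\,t\,(1-|t|)_+^2 .$$
On $[-1,1]$ we have $\varphi'(t)=\frac14(1-|t|)(1-3|t|)$, and $\varphi'$ vanishes elsewhere. Thus $\varphi'$ is $1$-Lipschitz, and
$$h'(0)=\frac{\eta w}4,\qquad|h(s)|\le\min\Big\{\frac{\eta w^2}{27},\frac{\eta w|s|}4\Big\},\qquad|h'(s)-h'(s')|\le\eta\,|\chi(s)-\chi(s')|.\tag{11}$$

Call the two coordinates $a$ and $b$, and let $s=x_a+x_b$. For $\theta\in\{\pm1\}$, their owners pay, respectively,
$$\mu x_a^2+g(s)+\theta h(s)\qquad\text{and}\qquad\mu x_b^2+g(s)-\theta h(s).\tag{12}$$
The pseudo-gradient is
$$F_a=2\mu x_a+\Lambda\chi(s)+\theta h'(s),\qquad F_b=2\mu x_b+\Lambda\chi(s)-\theta h'(s).$$

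The function $h$ plays the role of the oracle's bias. It pushes the players along the thin strip $|s|\le w$, and it is invisible from outside the strip. In a potential game, such a push would accumulate into a measurable change of the potential along the strip. Here it never changes a cost by more than $\eta w^2/27$.

**Lemma 2.** The game (12) is $\mu$-strongly monotone. Its pseudo-gradient vanishes at $(x_a,x_b)=\theta(-r,r)$, where $r=\eta w/(8\mu)$.

*Proof.* Take two points with difference $(u_a,u_b)$. Let $\tau$ and $\zeta$ be the corresponding differences of $\chi(s)$ and of $h'(s)$. The inner product in the definition of strong monotonicity equals
$$2\mu(u_a^2+u_b^2)+\Lambda\tau(u_a+u_b)+\theta\zeta(u_a-u_b).$$
Since $\chi$ is nondecreasing and $1$-Lipschitz, $\tau(u_a+u_b)\ge\tau^2$. By (11),
$$|\zeta(u_a-u_b)|\le\eta|\tau||u_a-u_b|\le\Lambda\tau^2+\frac{\eta^2}{4\Lambda}(u_a-u_b)^2\le\Lambda\tau^2+\mu(u_a^2+u_b^2).$$
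This proves the first claim. The second follows by substitution, since $s=0$ at the stated point. ∎

Thus monotonicity tolerates a hidden perturbation with curvature of order $\sqrt{\mu\Lambda}$, which can be far larger than $\mu$. This is the source of the slower rate.

### 7.2 Generalization to $d$ dimensions

*Proof of Theorem 3.* Choose a maximal family of disjoint pairs of coordinates $(a_j,b_j)$, $j\le m$, such that the two coordinates of each pair have different owners. By maximality, the unpaired coordinates all belong to one player. Hence $2m\ge k$, and $\psi_n(m)\ge\psi_n(k)/2$. Set
$$\delta=\min\big\{\delta_n(m),(\mu R^2/L)^{1/p}\big\}\le1,\qquad w=\frac\delta{\sqrt m},\qquad\Lambda=\frac{L\delta^{p-2}}8\ge2\mu.$$

For $\theta\in\{\pm1\}^m$, give pair $j$ the costs (12) with sign $\theta_j$, and give each unpaired coordinate $c$ the cost $\mu x_c^2$. Each player pays the sum of the costs of its coordinates.

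**Membership in the class.** Strong monotonicity follows by summing Lemma 2 over the pairs. For the Hölder condition, write $F(x)=2\mu x+\tilde F(x)$. Given $x,y\in\mathcal D$, let $\tau_j$ be the difference of $\chi(s)$ in pair $j$. By (11),
$$\|\tilde F(x)-\tilde F(y)\|^2\le2(\Lambda^2+\eta^2)\sum_j\tau_j^2\le4\Lambda^2\min\{2\|x-y\|^2,4\delta^2\}.$$
Consequently,
$$\|\tilde F(x)-\tilde F(y)\|\le4\Lambda\delta^{2-p}\|x-y\|^{p-1}=\tfrac L2\|x-y\|^{p-1}.$$
Since $\|x-y\|\le4$, the linear part contributes at most $8\mu\|x-y\|^{p-1}\le\frac L2\|x-y\|^{p-1}$.

To bound the costs, use $0\le g(s)\le\Lambda w|s|$ and $\sum_j|x_{a_j}+x_{b_j}|\le2\sqrt{2m}$. Together with (11), these give
$$|\ell_i(x)|\le4\mu+\tfrac54\Lambda w\cdot2\sqrt{2m}\le\tfrac L4+\tfrac L2\le1.$$
Thus every game in the family belongs to $\mathcal G_{p,L,\mu}$.

**Location of the equilibrium.** We have
$$mr^2=\frac{\eta^2\delta^2}{64\mu^2}=\frac{L\delta^p}{256\mu}=\frac{\min\{R^2,\psi_n(m)\}}{256}.\tag{13}$$
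The zero of $F$ equals $\theta_j(-r,r)$ on pair $j$ and vanishes on the unpaired coordinates. Its squared norm is $2mr^2\le R^2$. It therefore lies in $\mathcal K$ and is the equilibrium $x^*(\theta)$.

**Information.** Fix a strategy, and let $\mathbb P_\theta$ be the law of its interaction with game $\theta$ under independent standard Gaussian noise. The choice of $\delta$ gives
$$\eta^2w^4=\frac{\mu L\delta^{p+2}}{4m^2}\le\frac1{4n}.$$
Suppose that $\theta$ and $\theta'$ differ in one sign. At every profile, the two games differ only in the costs of two players, each by at most $2\eta w^2/27\le1/(27\sqrt n)$. The chain rule gives $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le1/729$. By Pinsker's inequality, the total variation distance is below $0.03$.

**Derivation of the rate.** Let $\hat\theta_j$ be the sign of $\hat X_{n,b_j}-\hat X_{n,a_j}$, with ties broken arbitrarily. If $\hat\theta_j\ne\theta_j$, pair $j$ contributes at least $2r^2$ to the squared error. Draw $\theta$ uniformly at random. Conditionally on the other signs, the total variation bound shows that $\hat\theta_j\neq\theta_j$ with probability at least $0.97/2$. By (13),
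$$\max_\theta\mathbb E_\theta\|\hat X_n-x^*(\theta)\|^2\ge0.97\,mr^2\ge\frac{\min\{R^2,\psi_n(k)\}}{600}.\qquad∎$$

## 8 Gradient Estimation Proofs

*Proof of Proposition 1.* The density $f(u)=\cos^2(\pi u/2)$ vanishes at $\pm1$, and $S=-f'/f$. Integration by parts in each coordinate of $U_i$ gives
$$\mathbb E[Y_iS(U_i)]=\mathbb E[\ell_i(X)S(U_i)]=A_i^\top\,\mathbb E\,\nabla_{x_i}\ell_i(X).$$
Multiplying by $\Sigma_i^{-1}A_i$ shows that $\mathbb EG=\mathbb EF(X)$.

Next, $\mathbb E[Y_i^2\mid U]\le2$ and $\mathbb E[S(U_i)S(U_i)^\top]=\pi^2I$. Hence $\mathbb E[G_iG_i^\top]\preceq2\pi^2\Sigma_i^{-1}\preceq20\Sigma_i^{-1}$.

Now let $A_i=(\delta/\sqrt d)I$. Taking traces gives $\mathbb E\|G\|^2\le20d^2/\delta^2$. Moreover, $\mathbb EX=x$ and $\|X-x\|\le\delta$. For $z\in\mathcal D$,
$$\begin{aligned}\langle\mathbb EG,x-z\rangle&=\mathbb E\langle F(X),X-z\rangle-\mathbb E\langle F(X)-F(x),X-x\rangle\\&\ge\langle F(z),x-z\rangle+\mu\,\mathbb E\|X-z\|^2-L\delta^p.\end{aligned}$$
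Jensen's inequality now gives (2). ∎

## 9 Conclusions

For locating the equilibrium of a strongly monotone game, the bias-variance tradeoff of gradient estimation is an information-theoretic limit. With two or more players, the minimax exponent is $p/(p+2)$. When the players have equal dimensions, uncoupled gradient play is optimal in $n$, $d$, $L$ and $\mu$ simultaneously.

Two questions are left open. For smooth, moderately conditioned games with one dominant player, the second term of Theorem 2 may dominate, and we do not determine its dependence on $d$. We also do not determine the exact cost of keeping every play feasible when the equilibrium lies on the boundary.
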